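# A Short Proof of the Exact Reformulation of Supermodular Two-Stage Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

Long, Qi and Zhang (2024) study two-stage linear problems with uncertain right-hand sides, where each scenario specifies a box support, a mean and upper bounds on the mean absolute deviations. Their main theorem states that if the second-stage cost is supermodular in the $n$ uncertain parameters, and the optimal value is finite, then $2n+1$ explicit realizations per scenario give an exact reformulation. We give a short proof under the same assumptions, which allow the second stage to be infeasible. We interpolate the cost at these realizations by a separable piecewise linear function and show that the interpolant bounds the cost from above. The worst-case distribution then follows by taking expectations. We also give a short proof of their condition on the constraint matrices that is necessary and sufficient for supermodularity under all cost vectors and right-hand sides. The only optimization theorem used is finite-dimensional linear programming duality.

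*Key words:* distributionally robust optimization; two-stage optimization; supermodularity; mean absolute deviation

## 1. Introduction

In a two-stage problem, a decision is fixed before the uncertainty is observed, and a corrective action is chosen afterwards. Distributionally robust optimization evaluates the first decision under the least favorable distribution that agrees with the available information. Finding that distribution is usually the hard part of the problem.

Long et al. (2024) remove this difficulty when the information consists of supports, means and bounds on mean absolute deviations (MADs), and the second-stage cost is supermodular. Their main result, Theorem 1, is an exact reformulation of polynomial size. Its proof has four steps:

- Two applications of duality, starting from an infinite-dimensional moment problem, reduce the support to a grid of $3^n$ points.
- A perturbation argument shows that the worst-case value increases with the MADs.
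- An uncrossing argument moves the mass onto a chain.
- An induction shows that the marginals determine this chain.

For a real-valued cost, the worst-case distribution can also be deduced from three classical results. Ben-Tal and Hochman (1972) identify the extremal marginals. The rearrangement inequality of Lorentz (1953) and Tchen (1980) identifies the extremal coupling of given marginals. The inequality of Fan and Lorentz (1954) compares such couplings as the marginals increase in convex order. This route is brief to state, but the work is done inside the three theorems.

We replace these steps by one pointwise inequality. Its telescoping proof goes back to the greedy algorithm of Edmonds (1970). Bach (2019) develops the greedy certificate on products of finite chains, and He and Tawarmalani (2022, 2024) use staircase expansions to overestimate supermodular functions. These are the closest precedents for our argument. For binary uncertainties, the worst-case chain appears in Agrawal et al. (2010). What we add is the observation that the staircase interpolant involves only the mean and MAD functions, and that its MAD coefficients are automatically nonnegative. It therefore settles the marginals, the coupling and the MAD bounds together.

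Theorem 2 of Long et al. (2024) characterizes the constraint matrices that guarantee supermodularity, and Zhou et al. (2026) apply it to network interdiction. The original proof passes through inverse additive lattices, a separation argument and an infeasible-subsystem lemma of Chen et al. (2021). We instead exchange parts of two dual solutions. This adapts the method used for substitutes and complements in network flows by Gale and Politof (1981) and Granot and Veinott (1985), whose theory Gautier et al. (1998) extend to monotropic programs. The decomposition behind the exchange is that of Rockafellar (1969), and we prove the form we need.

Both theorems are due to Long et al. (2024), and we keep their numbers. Our contributions are the following proofs.

1. We prove Theorem 1 from a single interpolation lemma. The proof needs no moment duality, rearrangement inequality or transfer of probability mass.
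2. We prove Theorem 2 from one exchange identity and one explicit counterexample.

Section 2 treats the reformulation, Section 3 treats the characterization, and Section 4 concludes. The proofs are in Appendix A.

**Notation and convention.** We write $[n]=\{1,\dots,n\}$ and let $e_i$ be the $i$-th unit vector. Inequalities, absolute values, the minimum $\wedge$ and the maximum $\vee$ act componentwise on vectors. A matrix $A$ has $i$-th column $A_i$ and column space $\operatorname{span}(A)$, and $A_{\mathcal I}$ consists of its rows indexed by $\mathcal I$. A function $f$ is *supermodular* if
$$f(z')+f(z'')\le f(z'\wedge z'')+f(z'\vee z'')\qquad\text{for all } z',z''.$$
A sum containing $+\infty$ equals $+\infty$. Random quantities carry a tilde.

## 2. Exact Reformulation under Supermodularity

### 2.1. Model

For a first-stage decision $x\in\mathcal X$ and a realization $z\in\mathbb R^n$, the second-stage cost is
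$$g(x,z)=\inf\{b^\top y : Wx+Uy\ge Vz+v^0\},\tag{1}$$
where $U\in\mathbb R^{r\times m}$, $V\in\mathbb R^{r\times n}$ and $\inf\emptyset=+\infty$. It is convex in $z$ because the feasible pairs $(y,z)$ form a convex set. The two-stage problem is
$$\min_{x\in\mathcal X}\Big\{a^\top x+\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[g(x,\tilde z)]\Big\}.\tag{2}$$

A distribution in $\mathcal F$ selects scenario $k\in[K]$ with probability $q_k$. The vector $q$ ranges over a polyhedron $\mathcal Q=\{q\ge0: Rq\le\nu\}$ contained in the probability simplex. Given scenario $k$, the distribution of $\tilde z$ is any member of
$$\mathcal F^k=\big\{\mathbb P:\ \mathbb P(\underline z^k\le\tilde z\le\overline z^k)=1,\ \ \mathbb E_{\mathbb P}[\tilde z]=\mu^k,\ \ \mathbb E_{\mathbb P}|\tilde z-\mu^k|\le\delta^k\big\}.$$

Throughout Section 2 we use the standing assumptions of Long et al. (2024). The last two are normalizations.

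- Problem (2) has a finite optimal value.
- Each scenario $k$ has $q_k>0$ for some $q\in\mathcal Q$.
- In each scenario, each coordinate is either constant, with $\underline z_i^k=\mu_i^k=\overline z_i^k$, or has $\underline z_i^k<\mu_i^k<\overline z_i^k$ and $\delta_i^k>0$.

The first assumption gives $g>-\infty$ everywhere. Otherwise the dual of (1), whose constraints do not involve $(x,z)$, would be infeasible, and $g$ would take no finite value.

### 2.2. The case of a single scenario

Fix $k$ and omit it from the data. We substitute out the constant coordinates, so we may assume there are none. Define
$$\hat\delta_i=\min\Big\{\delta_i,\ \frac{2(\overline z_i-\mu_i)(\mu_i-\underline z_i)}{\overline z_i-\underline z_i}\Big\}.$$
On $[\underline z_i,\overline z_i]$, the function $|z_i-\mu_i|$ lies below its chord. The value of that chord at $\mu_i$ is the second term in the minimum. Hence
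$$\mathbb E_{\mathbb P}|\tilde z-\mu|\le\hat\delta\qquad\text{for all }\mathbb P\in\mathcal F^k.\tag{3}$$

The candidate worst-case distribution comes from a walk from $\underline z$ to $\overline z$ during the time interval $[0,1]$. Coordinate $i$ jumps to $\mu_i$ at time $\sigma_i$ and to $\overline z_i$ at time $\tau_i$, where
$$\sigma_i=\frac{\hat\delta_i}{2(\mu_i-\underline z_i)},\qquad \tau_i=1-\frac{\hat\delta_i}{2(\overline z_i-\mu_i)}.$$
The definition of $\hat\delta_i$ gives $0<\sigma_i\le\tau_i<1$. Perform the jumps one at a time, in order of their times $t_1\le\dots\le t_{2n}$. Break ties by coordinate index, with $\sigma_i$ before $\tau_i$. The walk visits points
$$\underline z=z^1\le z^2\le\dots\le z^{2n+1}=\overline z,$$
and consecutive points differ in exactly one coordinate.

Put $t_0=0$ and $t_{2n+1}=1$, and let $\mathbb P^*$ give $z^j$ the mass $p_j=t_j-t_{j-1}$. These are the points and weights of Algorithm 1 in Long et al. (2024), which tracks the time remaining until each coordinate's next jump. Both $\underline z$ and $\overline z$ have positive mass.

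Under $\mathbb P^*$, coordinate $i$ equals $\underline z_i$ with probability $\sigma_i$, equals $\overline z_i$ with probability $1-\tau_i$, and equals $\mu_i$ otherwise. The positive and negative parts of $\tilde z_i-\mu_i$ therefore both have expectation $\hat\delta_i/2$. Thus
$$\mathbb P^*\in\mathcal F^k\qquad\text{and}\qquad\mathbb E_{\mathbb P^*}|\tilde z-\mu|=\hat\delta.\tag{4}$$

The following lemma is the main step.

**Lemma 1.** *Let $f:[\underline z,\overline z]\to\mathbb R$ be convex and supermodular. There is a function*
$$h(z)=\gamma+\lambda^\top(z-\mu)+\kappa^\top|z-\mu|\qquad\text{with }\kappa\ge0$$
*such that $f\le h$ on $[\underline z,\overline z]$, with equality at $z^1,\dots,z^{2n+1}$.*

The $2n+1$ equalities determine the $2n+1$ coefficients. Convexity gives $f\le h$ along the staircase through the points $z^j$, and supermodularity carries this inequality to the whole box. Finally, $\kappa\ge0$ because a function cannot have a concave kink at a point where it touches a convex function from above. Taking expectations gives the worst case.

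**Proposition 1.** *If $f:[\underline z,\overline z]\to\mathbb R$ is convex and supermodular, then*
$$\max_{\mathbb P\in\mathcal F^k}\mathbb E_{\mathbb P}[f(\tilde z)]=\sum_{j\in[2n+1]}p_jf(z^j).$$

For example, take $f(z)=(z_1+z_2)^2$ on $[-1,1]^2$, with $\mu=0$ and $\delta=(1/2,1/4)$. The walk visits $(-1,-1)$, $(-1,0)$, $(0,0)$, $(1,0)$, $(1,1)$, where $f$ takes the values $4,1,0,1,4$. The interpolant is $h(z)=|z_1|+3|z_2|$, and the worst-case expectation is $1/2+3/4=5/4$.

### 2.3. The case of uncertain scenarios

Let $z^{k,j}$ and $p_j^k$ be the points and weights for scenario $k$. If that scenario has constant coordinates, we pad its list to length $2n+1$ with copies of $\overline z^k$ of weight zero.

**Theorem 1** (Long et al. 2024). *Under the assumptions of Section 2.1, suppose that $g(x,\cdot)$ is supermodular for every $x\in\mathcal X$. Then Problem (2) is equivalent to*
$$\begin{aligned}
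\min\quad&a^\top x+\nu^\top l\\
\text{s.t.}\quad&R_k^\top l\ge\sum_{j\in[2n+1]}p_j^k\,b^\top y^{k,j},&&k\in[K],\\
&Wx+Uy^{k,j}\ge Vz^{k,j}+v^0,&&k\in[K],\ j\in[2n+1],\\
&l\ge0,\quad x\in\mathcal X.
\end{aligned}\tag{5}$$
*More precisely, for each $x\in\mathcal X$, the objective of (2) equals the optimal value of (5) with $x$ fixed, where both may be $+\infty$. If $x$ is feasible in (5), then $g(x,\cdot)$ is finite on every box $[\underline z^k,\overline z^k]$.*

Problem (5) is a linear program when $\mathcal X$ is a polyhedron. Relatively complete recourse is not assumed. The last assertion contains Corollary 1 of Long et al. (2024).

## 3. Characterization of Supermodular Second-Stage Costs

We now ask which matrices $U$ and $V$ guarantee supermodularity. The assumptions of Section 2.1 are not needed here. Call $\mathcal I\subseteq[r]$ a *test set* if $|\mathcal I|=\operatorname{rank}(U)+1$ and $\operatorname{rank}(U_{\mathcal I})=\operatorname{rank}(U)$.

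**Theorem 2** (Long et al. 2024). *The function $g(x,\cdot)$ in (1) is supermodular for all $x$, $b$ and $v^0$ if and only if one of the following holds:*

1. *$\operatorname{rank}(U)=r$;*
2. *for every test set $\mathcal I$ and every $\beta\ge0$ with $V_{\mathcal I}\beta\in\operatorname{span}(U_{\mathcal I})$, each vector $\beta_i(V_{\mathcal I})_i$, $i\in[n]$, lies in $\operatorname{span}(U_{\mathcal I})$.*

We first restate these conditions in terms of signs. Let $\mathcal N=\{\eta\in\mathbb R^r:U^\top\eta=0\}$. For a test set $\mathcal I$, the vectors of $\mathcal N$ supported in $\mathcal I$ form a line. Let $\eta^{\mathcal I}$ span this line, and put $d=V^\top\eta^{\mathcal I}$. The restriction of $\eta^{\mathcal I}$ to $\mathcal I$ is normal to the hyperplane $\operatorname{span}(U_{\mathcal I})$, so
$$V_{\mathcal I}\beta\in\operatorname{span}(U_{\mathcal I})\iff d^\top\beta=0.\tag{6}$$

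Condition 2 for $\mathcal I$ thus says that $\beta\ge0$ and $d^\top\beta=0$ force every $d_i\beta_i$ to vanish. This holds if $d\ge0$ or $d\le0$. If $d_i>0>d_j$, it fails for $\beta=e_i/d_i-e_j/d_j$. Under Condition 1 there are no test sets. Hence one of the two conditions holds exactly when
$$\text{for each test set }\mathcal I,\qquad V^\top\eta^{\mathcal I}\ge0\quad\text{or}\quad V^\top\eta^{\mathcal I}\le0.\tag{S}$$
This is the sign test of Algorithm 2 in Long et al. (2024).

Say that $\zeta$ *conforms* to $\xi$ if each $\zeta_s$ lies between $0$ and $\xi_s$, endpoints included.

**Lemma 2.** *If (S) holds, every $\xi\in\mathcal N$ can be written as $\xi^\uparrow+\xi^\downarrow$, where $\xi^\uparrow,\xi^\downarrow\in\mathcal N$ conform to $\xi$ and $V^\top\xi^\uparrow\ge0\ge V^\top\xi^\downarrow$.*

To prove sufficiency, we apply this lemma to the difference of two dual solutions, evaluated at $z'$ and $z''$. One part of the difference is used at $z'\vee z''$ and the other at $z'\wedge z''$. Conformity preserves dual feasibility, and the signs ensure that the total dual value does not fall.

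## 4. Conclusion

Under box support, mean and MAD information, the worst case of a real-valued convex supermodular cost is certified by its interpolant along one staircase. This fact, a feasibility check at two corners of each box, and linear programming duality prove the reformulation of Long et al. (2024). The certificate is explicit and needs only $2n+1$ evaluations of the cost per scenario. Their characterization of supermodularity follows independently from an exchange between two dual solutions.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Call the segment from $z^j$ to $z^{j+1}$ the $j$-th edge. Any $h$ of the stated form is affine on each edge. Its slopes on the two edges in direction $i$ are $\lambda_i-\kappa_i$ and $\lambda_i+\kappa_i$. Choose $\lambda_i,\kappa_i\in\mathbb R$ so that these slopes equal the difference quotients of $f$ across the two edges. Choose $\gamma$ so that $h(z^1)=f(z^1)$.

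Then $\varphi=f-h$ vanishes at every $z^j$. It is nonpositive on every edge because $f$ is convex. It is supermodular because $h$ is a sum of univariate functions.

Fix $z$ in the box and put $w^j=z\wedge z^j$. For $j\in[2n]$,
$$w^{j+1}\wedge z^j=w^j\qquad\text{and}\qquad z^j\le w^{j+1}\vee z^j\le z^{j+1}.$$
Since $z^j$ and $z^{j+1}$ differ in one coordinate, the point $w^{j+1}\vee z^j$ lies on the $j$-th edge. Therefore
$$\varphi(w^{j+1})=\varphi(w^{j+1})+\varphi(z^j)\le\varphi(w^j)+\varphi(w^{j+1}\vee z^j)\le\varphi(w^j).$$
As $w^{2n+1}=z$ and $w^1=z^1$, we get $\varphi(z)\le\varphi(z^1)=0$. Thus $f\le h$.

Given $i$, choose $j$ with $z_i^j=\mu_i$. For small $\varepsilon>0$,
$$\begin{aligned}
2\varepsilon\kappa_i&=h(z^j+\varepsilon e_i)+h(z^j-\varepsilon e_i)-2h(z^j)\\
&\ge f(z^j+\varepsilon e_i)+f(z^j-\varepsilon e_i)-2f(z^j)\ge0.\qquad\square
\end{aligned}$$

### A.2. Proof of Proposition 1

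Take $h$ from Lemma 1. By (3) and (4), every $\mathbb P\in\mathcal F^k$ satisfies
$$\mathbb E_{\mathbb P}[f]\le\mathbb E_{\mathbb P}[h]\le\gamma+\kappa^\top\hat\delta=\mathbb E_{\mathbb P^*}[h]=\mathbb E_{\mathbb P^*}[f],$$
and $\mathbb P^*$ belongs to $\mathcal F^k$. $\square$

### A.3. Proof of Theorem 1

Fix $x\in\mathcal X$ and put $f=g(x,\cdot)$, so that $f>-\infty$.

Suppose that $f(\underline z^k)$ or $f(\overline z^k)$ is $+\infty$ for some $k$. Then (5) is infeasible at $x$. Both corners have positive mass under the distribution $\mathbb P^*$ of scenario $k$, and some $q\in\mathcal Q$ has $q_k>0$. So the objective of (2) is also $+\infty$.

Otherwise, $f$ is finite on every box. Indeed, a vertex of the $k$-th box and its opposite vertex have meet $\underline z^k$ and join $\overline z^k$. Supermodularity makes $f$ finite at both vertices, and convexity extends finiteness to the box.

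Put $G_k=\sum_jp_j^kf(z^{k,j})$. The conditional distributions can be chosen separately for each scenario. Proposition 1 and linear programming duality over the nonempty polytope $\mathcal Q$ give
$$\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[f]=\max_{q\in\mathcal Q}\sum_kq_kG_k=\min\{\nu^\top l:\ l\ge0,\ R_k^\top l\ge G_k\ \text{for all }k\}.$$
By (1), $G_k$ is the attained minimum of $\sum_jp_j^k\,b^\top y^{k,j}$ subject to the second group of constraints in (5). Adding $a^\top x$ to the last expression therefore gives the value of (5) at $x$. $\square$

### A.4. Proof of Lemma 2

We use induction on the size of the support $\mathcal S$ of $\xi$. The case $\xi=0$ is trivial.

Suppose that every vector of $\mathcal N$ supported in $\mathcal S$ is a multiple of $\xi$. Then $\operatorname{rank}(U_{\mathcal S})=|\mathcal S|-1$. Add rows that each raise the rank until it reaches $\operatorname{rank}(U)$. This produces a test set $\mathcal I\supseteq\mathcal S$, and $\xi$ is a multiple of $\eta^{\mathcal I}$. By (S), either $(\xi,0)$ or $(0,\xi)$ is the required pair.

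Otherwise, some $\zeta\in\mathcal N$ supported in $\mathcal S$ has ratios $\zeta_s/\xi_s$, $s\in\mathcal S$, that are not all equal. Subtract a multiple of $\xi$ from $\zeta$ and rescale, so that the smallest ratio is $0$ and the largest is $1$. Then $\zeta$ and $\xi-\zeta$ both conform to $\xi$ and have smaller supports. Split each by the induction hypothesis and add the corresponding parts. $\square$

### A.5. Proof of Theorem 2

By Section 3, it suffices to show that supermodularity for all $x,b,v^0$ is equivalent to (S). Write
$$c=v^0-Wx,\qquad\mathcal D=\{\eta\ge0:U^\top\eta=b\},\qquad L(\eta,z)=\eta^\top(Vz+c).$$
For points $z',z''$, put $z^\wedge=z'\wedge z''$ and $z^\vee=z'\vee z''$.

*Sufficiency.* Assume (S), and first let $\mathcal D\ne\emptyset$. Duality gives $g(x,z)=\sup_{\eta\in\mathcal D}L(\eta,z)$, including when the value is $+\infty$. Given $\eta',\eta''\in\mathcal D$, split $\eta'-\eta''=\xi^\uparrow+\xi^\downarrow$ by Lemma 2. The vectors $\eta''+\xi^\uparrow$ and $\eta''+\xi^\downarrow$ satisfy $U^\top\eta=b$ and lie componentwise between $\eta''$ and $\eta'$. Hence they belong to $\mathcal D$. Using $z^\vee+z^\wedge=z'+z''$, we obtain
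$$\begin{aligned}
&L(\eta''+\xi^\uparrow,z^\vee)+L(\eta''+\xi^\downarrow,z^\wedge)-L(\eta',z')-L(\eta'',z'')\\
&\qquad=(V^\top\xi^\uparrow)^\top(z^\vee-z')+(V^\top\xi^\downarrow)^\top(z^\wedge-z')\ge0.
\end{aligned}$$
Thus $L(\eta',z')+L(\eta'',z'')\le g(x,z^\vee)+g(x,z^\wedge)$. Taking the supremum over $\eta'$ and $\eta''$ proves supermodularity.

If $\mathcal D=\emptyset$, then $g$ is $-\infty$ where (1) is feasible and $+\infty$ elsewhere. Supermodularity then says only that feasibility at $z^\wedge$ and $z^\vee$ implies feasibility at $z'$ and $z''$. This follows from the case $b=0$, which is covered above because its dual set contains $0$.

*Necessity.* Suppose that (S) fails for $\mathcal I$. Put $\eta=\eta^{\mathcal I}$ and $d=V^\top\eta$, and choose $i,j$ with $d_i>0>d_j$. Let $z'=e_i/d_i$ and $z''=-e_j/d_j$. Then
$$z^\wedge=0,\qquad z^\vee=z'+z'',\qquad d^\top z'=1,\qquad d^\top z''=-1.$$
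By (6), some $\hat y$ satisfies $U_{\mathcal I}\hat y=V_{\mathcal I}z^\vee$.

Fix any $x$ and set $b=U^\top|\eta|$. Choose $v^0$ so that $c$ is zero on $\mathcal I$ and sufficiently negative elsewhere. Then $y=0$ is feasible at $z^\wedge$, and $\hat y$ is feasible at $z^\vee$. Since $\eta$ is supported in $\mathcal I$,
$$g(x,z^\wedge)+g(x,z^\vee)\le b^\top\hat y=|\eta|^\top Vz^\vee.$$
Both $|\eta|+\eta$ and $|\eta|-\eta$ belong to $\mathcal D$, so weak duality gives
$$g(x,z')+g(x,z'')\ge L(|\eta|+\eta,z')+L(|\eta|-\eta,z'')=|\eta|^\top Vz^\vee+2.$$
Hence $g(x,\cdot)$ is not supermodular. $\square$
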